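# An exact efficiency bound for volatility estimators built on realized autocovariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Clinet and Potiron (2018) reduce the asymptotic variance of the realized kernel (RK) and of the quasi-maximum likelihood estimator (QMLE) by computing them on $B$ blocks. We determine the best precision obtainable from the statistics that these estimators use. The model has regular sampling, Gaussian noise, deterministic volatility and finitely many deterministic jumps. For fixed $B$, we prove a local asymptotic minimax bound for all measurable functions of the blockwise realized autocovariances up to lag $o(n/\log n)$. The bound is explicit, and a feasible kernel whose shape is learned from the data attains it. Without jumps, it exceeds the bound of Reiß (2011) unless volatility is constant on every block, and the best classical RK is within 3.8% of it. The restriction on the lags is necessary up to the logarithm. With one block, no jumps and any nonconstant continuous volatility, a quadratic polynomial in the first $\lambda n$ autocovariances beats the bound, for every $\lambda>0$.

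**Keywords**: efficiency bound; high frequency data; jumps; market microstructure noise; realized autocovariances; realized kernels

## 1 Introduction

From $n$ noisy observations of a price, its quadratic variation can be estimated at the rate $n^{1/4}$ and no faster (Gloter and Jacod, 2001). The standard estimators with this rate are the multi-scale estimator (Zhang, 2006), the RK (Barndorff-Nielsen et al., 2008), pre-averaging (Jacod et al., 2009) and the QMLE (Xiu, 2010). Apart from end effects, all four see the data only through the realized autocovariances of the returns.

For Gaussian noise of variance $a^2$ on the interval $[0,1]$, Reiß (2011) identified the smallest possible asymptotic variance (AVAR) as
$$AVAR^{(Bound)}=8a\int_0^1\sigma_s^3ds .$$
He observed that the standard estimators miss it when volatility moves, and attributed this to their global tuning. Locally tuned procedures reach or approach the bound (Reiß, 2011; Altmeyer and Bibinger, 2015; Jacod and Mykland, 2015). Clinet and Potiron (2018), hereafter CP, add up RKs or QMLEs computed on $B$ blocks. They express the loss of efficiency through two measures of heteroskedasticity, $\rho$ and $\kappa$, and show that for continuous prices it tends to the parametric loss as $B\to\infty$. With jumps, the AVAR of their local QMLE diverges.

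These results concern particular estimators. They leave open whether the remaining loss comes from the way the autocovariances are combined, or whether information is already lost when the autocovariances are computed. In the first case, some nonlinear combination could be efficient without any blocks.

We show that information is lost, and we compute how much. Let block $i$ have length $\ell_i$, quadratic variation $V_i$ and quarticity $Q_i$, the latter including the jump term of CP. In the Gaussian model of Section 3.1, the optimal AVAR among all functions of $o(n/\log n)$ autocovariances per block is
$$AVAR^{(\gamma)}=4a\sum_{i=1}^B\sqrt{2Q_i\big(V_i+\sqrt{\ell_iQ_i}\big)}. \tag{1.1}$$

Consider the example of CP, in which $\sigma$ equals 1 on the first half of the day and 2 on the second. The bound of Reiß is $36a$, and the global QMLE has AVAR $38.74a$. By (1.1) with $B=1$, no estimator in our class can go below $38.38a$. (CP report $37.89a$ for an RK here. This appears to be a numerical slip, since their variance formula is a value of the functional (2.1) below, whose minimum is $38.38a$.)

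The closest earlier results optimize over linear combinations. Barndorff-Nielsen et al. (2008) found the kernel $(1+x)e^{-x}$, which is optimal for constant volatility, and Koike (2017) found its pre-averaging counterpart. Extending that calculation to moving volatility is elementary. Our main contribution is the lower bound for arbitrary functions of an almost linear number of autocovariances. A central limit theorem for the autocovariances would not give it, because weak convergence does not control general measurable functions.

The efficiency of finitely many sample covariances of a stationary Gaussian series was studied by Porat (1987) and by Kakizawa and Taniguchi (1994). Local asymptotic normality under loss of information goes back to Le Cam and Yang (1988). Our proof uses Gaussian integration by parts in the manner of Nourdin and Peccati (2009); see Nourdin and Nualart (2016) for its use with Fisher information in fixed dimension. We apply it along a vector field that leaves every retained autocovariance exactly unchanged.

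Section 2 solves the linear problem. Section 3 gives the lower bound and an estimator attaining it. Section 4 considers more blocks and more lags, and Section 5 concludes. Proofs are in the Appendix.

## 2 The best kernel on a block

Fix a block of length $\ell$. With integrals and sums taken over the block, and with $\Delta J_s$ denoting the price jumps, set
$$V=\int\sigma_s^2ds+\sum\Delta J_s^2,\qquad Q=\int\sigma_s^4ds+\sum\Delta J_s^2(\sigma_s^2+\sigma_{s-}^2),\qquad \rho=\frac{V}{\sqrt{\ell Q}} .$$
A flat-top RK gives the weight $\phi((h-1)/\sqrt n)$ to lag $h\ge1$, where $\phi(0)=1$ and $\phi'(0)=0$. We absorb the bandwidth into $\phi$. Its AVAR is (Barndorff-Nielsen et al., 2008; CP, Section 4.1)
$$\mathcal E(\phi)=4\int_0^\infty\big(Q\phi^2+2Va^2\phi'^2+\ell a^4\phi''^2\big)dx. \tag{2.1}$$
Put $c_0=a^{-2}\sqrt{Q/\ell}$ and $c_1=\sqrt{2c_0(1+\rho)}$. Expanding the square and integrating by parts gives
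$$\mathcal E(\phi)=\mathcal V+4\ell a^4\int_0^\infty(\phi''+c_1\phi'+c_0\phi)^2dx,\qquad \mathcal V=4\ell a^4c_0c_1=4a\sqrt{2Q(V+\sqrt{\ell Q})}. \tag{2.2}$$
The unique minimizer $\phi^*$ therefore solves
$$\phi''+c_1\phi'+c_0\phi=0,\qquad\phi(0)=1,\quad\phi'(0)=0. \tag{2.3}$$
This is a damped oscillator with discriminant $2c_0(\rho-1)$. For $\rho=1$ it is a rescaling of $(1+x)e^{-x}$. For $\rho<1$ it oscillates. For $\rho>1$, which requires a jump, it is a difference of two exponentials.

Without jumps, let $\kappa=\ell^{-1/4}Q^{-3/4}\int\sigma_s^3ds$ as in CP. The loss of the best kernel is then
$$\frac{\mathcal V}{8a\int\sigma_s^3ds}-1=\frac1\kappa\sqrt{\frac{1+\rho}{2}}-1\ \ge\ \sqrt{\frac{1+\rho}{2\rho}}-1, \tag{2.4}$$
because $\rho^{3/2}\le\kappa\le\rho^{1/2}\le 1$ (CP, Section 2). It vanishes only if $\sigma$ is almost everywhere constant on the block. The table evaluates it at the three values of $\rho$ that CP take as empirically typical.

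| $\rho$ | Loss (2.4), as $\kappa$ ranges from $\rho^{1/2}$ to $\rho^{3/2}$ | AVAR of the QMLE divided by $\mathcal V$ |
|---|---|---|
| .83 | 5.0% to 26.5% | 1.014 |
| .77 | 7.2% to 39.2% | 1.026 |
| .62 | 14.3% to 84.4% | 1.085 |

## 3 The efficiency bound

### 3.1 Model

We observe
$$Z_j=X_{j/n}+\epsilon_j,\quad 0\le j\le n,\qquad X_t=\int_0^t\sigma_sdW_s+J_t .$$
The volatility $\sigma$ is deterministic, càdlàg and bounded away from zero. The function $J$ is a deterministic step function with finitely many jumps. The $\epsilon_j$ are i.i.d. $\mathcal N(0,a^2)$ with $a>0$, and are independent of the Brownian motion $W$.

Apart from the jumps, this is the type of model in which Reiß obtained his bound. It also describes the data conditionally on $(\sigma,J)$ when these are random and independent of $(W,\epsilon)$.

The blocks are given by a fixed partition $0=\tau_0<\dots<\tau_B=1$, and $J$ does not jump at any $\tau_i$. We write $\mathcal V_i$ for the quantity $\mathcal V$ of block $i$, so that $AVAR^{(\gamma)}=\sum_i\mathcal V_i$. The target is
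$$QV(\sigma)=\int_0^1\sigma_s^2ds+\sum_s\Delta J_s^2 .$$

### 3.2 The class of estimators

Let $Y_j=Z_j-Z_{j-1}$. Let $\gamma_{i,h}$ be the sum of $Y_jY_{j-h}$ over all $j$ such that $j$ and $j-h$ lie in $(n\tau_{i-1},n\tau_i]$. Given a maximal lag $H=H_n$, define
$$\mathcal A_n=\sigma\Big(\gamma_{i,h}:\ 1\le i\le B,\ 0\le h\le H\Big)\vee\sigma\Big(Y_j:\ \min_{0\le i\le B}|j-n\tau_i|\le2H\Big).$$
The second factor allows any treatment of end effects based on the returns near the block boundaries.

For $H=\lfloor n^{3/4}\rfloor$, blockwise kernel, multi-scale and pre-averaging estimators with windows of order $\sqrt n$ are $\mathcal A_n$-measurable. The blockwise quasi-likelihoods are $\mathcal A_n$-measurable up to an exponentially small error on compact parameter sets. This follows from the explicit inverse of the MA(1) covariance matrix (Xiu, 2010, equation (28)).

### 3.3 Asymptotic theory

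Fix a continuous function $g$ that vanishes near every $\tau_i$ and satisfies $\int_{\tau_{i-1}}^{\tau_i}g=\mathcal V_i$ for all $i$. Let $\mathbb P_{n,\theta}$ be the model with squared volatility $\sigma_{n,\theta}^2=\sigma^2+\theta n^{-1/4}g$.

**Theorem 1.** (Lower bound) *Assume $H\log n/n\to0$. Let $w\ge0$ be continuous, even and nondecreasing on $[0,\infty)$. Every sequence of $\mathcal A_n$-measurable estimators $\widehat V_n$ satisfies*
$$\lim_{\Theta\to\infty}\liminf_{n\to\infty}\sup_{|\theta|\le\Theta}\mathbb E_{n,\theta}\,w\Big(n^{1/4}\big(\widehat V_n-QV(\sigma_{n,\theta})\big)\Big)\ \ge\ \mathbb E\,w\big(\mathcal N(0,AVAR^{(\gamma)})\big).$$

**Remark 1.** The estimator need not be additive over blocks. It may also depend on $a$, on $J$ and on the unperturbed path $\sigma$, so oracle tuning is covered.

We now construct an estimator attaining the bound. On each block, take the prices $Z_j$ with $j\in(n\tau_{i-1},n\tau_i]$. Replace the first $\lfloor\sqrt n\rfloor$ of them by a single value, their average, and do the same with the last $\lfloor\sqrt n\rfloor$. This is the usual jittering, with a window of the order used by Koike (2017). Let $\tilde\gamma_h=\tilde\gamma_{-h}$ be the realized autocovariances of the returns of the shortened series.

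Fix a smooth function $\chi$ equal to 1 on $[0,1/2]$ and to 0 on $[1,\infty)$, and put
$$K(\phi)=\sum_{h\in\mathbb Z}\phi^n_h\tilde\gamma_h,\qquad \phi_h^n=\phi\Big(\frac{(|h|-1)_+}{\sqrt n}\Big)\chi\Big(\frac{|h|}H\Big).$$

The parameters of (2.3) can be estimated from the same autocovariances. Set $\hat a^2=\tilde\gamma_0/(2n\ell)$ and $\hat V=K((1+x)e^{-x})$. For $Q$, take a smooth $\psi\neq0$ with compact support in $(0,1)$, let $P=\lfloor H/(8\sqrt n)\rfloor$, and define $\hat Q$ by
$$\frac{\sqrt n}{P}\sum_{p=1}^PK\big(\psi(\cdot-2p)\big)^2=4\int\big(\hat Q\psi^2+2\hat V\hat a^2\psi'^2+\ell\hat a^4\psi''^2\big). \tag{3.1}$$
Replace any nonpositive estimate by 1. Let $\hat\phi$ solve (2.3) with the estimated parameters, and let $\widetilde K^*$ be the sum of $K(\hat\phi)$ over the blocks.

**Theorem 2.** (The bound is attained) *Assume $H/\sqrt n\to\infty$ and $H=o(n)$. Then $\widetilde K^*$ is $\mathcal A_n$-measurable for large $n$. Under any sequence of deterministic volatilities $\sigma_n$ converging uniformly to $\sigma$,*
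$$n^{1/4}\big(\widetilde K^*-QV(\sigma_n)\big)\overset{\mathcal L}{\longrightarrow}\mathcal N\big(0,AVAR^{(\gamma)}\big).$$

In particular, for $\sqrt n\ll H\ll n/\log n$ and bounded $w$, the estimator $\widetilde K^*$ gives equality in Theorem 1. For continuous prices, the local RK of CP is already close to this optimum.

**Proposition 3.** (Room left by the local RK) *Assume $J=0$. The kernel $(1+x)e^{-x}$, with the optimal bandwidth on each block, has AVAR at most $1.038\,AVAR^{(\gamma)}$.*

## 4 What is gained from more blocks or more lags?

### 4.1 More blocks, continuous prices

Write $AVAR_B^{(\gamma)}$ for (1.1) with $B$ equal blocks. The AVAR of the local QMLE is (CP, Section 3.3)
$$AVAR_B^{(QMLE)}=a\sum_{i=1}^B\Big(5Q_i\sqrt{\ell_i/V_i}+3V_i^{3/2}\ell_i^{-1/2}\Big).$$

**Proposition 4.** (The cost of using $B$ blocks) *Let $J=0$, and let $\sigma$ be the path of a positive continuous Itô process with locally bounded coefficients. As $B\to\infty$,*
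$$B\big(AVAR_B^{(\gamma)}-AVAR^{(Bound)}\big)\overset{\mathbb P}{\longrightarrow}\frac{4a}{3}\int_0^1\sigma_s\,d\langle\sigma\rangle_s .$$
*The same limit holds with $AVAR_B^{(QMLE)}$ in place of $AVAR_B^{(\gamma)}$.*

When $\sigma$ is independent of $(W,\epsilon)$, Theorem 1 applies path by path. The local QMLE therefore approaches efficiency at the best rate and with the best leading constant available in our class.

### 4.2 More blocks, prices with jumps

**Proposition 5.** (Limit with jumps) *Along partitions that avoid the jump times of $J$ and whose mesh tends to zero,*
$$AVAR^{(\gamma)}\longrightarrow 8a\int_0^1\sigma_s^3ds+4a\sum_s\Delta J_s^2\sqrt{2(\sigma_s^2+\sigma_{s-}^2)} .$$

Thus $\widetilde K^*$ keeps the efficient constant 8 and a finite jump term, with no test for jumps. The local QMLE diverges in this setting (CP, Section 4.3).

No kernel of fixed shape achieves both constants. By (2.2), the constant 8 forces the shape $(1+x)e^{-x}$. On a vanishing block containing a jump, the best rescaling of a shape $\phi$ has limiting variance $8a(2QV\int\phi^2\int\phi'^2)^{1/2}$. For $(1+x)e^{-x}$ we have $\int\phi^2\int\phi'^2=5/16$, so its jump term is larger by the factor $\sqrt5/2$.

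### 4.3 More lags

Without jumps, autocovariances at lags of order $n$ have mean zero and are uncorrelated with those at short lags. They are nevertheless informative.

**Theorem 6.** (Long lags beat the bound) *Let $B=1$ and $J=0$, and let $\sigma$ be continuous and nonconstant. For every $\lambda>0$ there are polynomials $\widehat V_n$ of degree two in $(\tilde\gamma_h)_{0\le h\le\lambda n}$, with coefficients depending on $(\sigma,a,\lambda,n)$, and a number $v<AVAR^{(\gamma)}$ such that*
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\big(\widehat V_n-QV(\sigma_n)\big)^2\le v$$
*under every sequence of deterministic volatilities $\sigma_n$ converging uniformly to $\sigma$.*

The estimator subtracts a control variate from an RK. The control variate has mean exactly zero under every deterministic volatility, so the gain does not come from shrinkage towards $\sigma$.

## 5 Conclusion

In the Gaussian model, (1.1) is the exact efficiency bound for estimators based on $o(n/\log n)$ blockwise autocovariances. For continuous prices, it shows that the procedures of CP leave little to be gained from the statistics they use. With jumps, it identifies the change of kernel shape that repairs them.

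We have not settled the range of lags between $n/\log n$ and $o(n)$, nor the exact bound when all lags are available. Our theorems do not cover leverage, random durations or non-Gaussian noise.

## 6 Appendix: proofs

### 6.1 Notation

The letters $c$ and $C$ denote positive constants that do not depend on $n$. We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $N=\sqrt n$.

For a standard Gaussian vector $\xi$, a symmetric matrix $A$ and a vector $\alpha$, put
$$[A,\alpha]=\xi^TA\xi-\operatorname{tr}A+2\alpha^T\xi .$$
Then $\operatorname{Cov}([A,\alpha],[A',\alpha'])=2\operatorname{tr}(AA')+4\alpha^T\alpha'$. By hypercontractivity, each $L^p$ norm of such a variable is at most a constant times its $L^2$ norm. If the variance is bounded and $\|A\|\to0$, diagonalizing $A$ gives
$$\log\mathbb Ee^{t[A,\alpha]}=\tfrac12t^2\operatorname{Var}[A,\alpha]+o(1),\quad\text{locally uniformly in }t\in\mathbb R. \tag{6.1}$$

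For a vector field $v(\xi)$ with Jacobian $\partial v$, let $\delta(v)=\xi^Tv-\operatorname{tr}\partial v$. If a function $\varphi$ and the field $v$ are square integrable together with their weak first derivatives, then (Nualart, 2006, Section 1.3)
$$\mathbb E[\varphi\,\delta(v)]=\mathbb E[\nabla\varphi^Tv],\qquad\mathbb E\,\delta(v)^2\le\mathbb E|v|^2+\mathbb E\|\partial v\|_F^2. \tag{6.2}$$

### 6.2 A conditional central limit theorem

All objects in the next lemma, including the dimensions, may depend on $n$.

**Lemma 6.1.** *Let $R=[A,\alpha]$ and $F_p=[M_p,\beta_p]$ for $1\le p\le d$. Let $G$ be the random matrix with columns $M_p\xi+\beta_p$, and let $s(G)=\min_{|q|=1}|Gq|$. Assume that:*

1. *$\|A\|_F+|\alpha|=O(1)$, $\|A\|\to0$, and $\operatorname{Cov}(R,F_p)=0$ for all $p$;*
2. *$\|\sum_pq_pM_p\|_F\le C|q|$ for all $q$, $\lambda_n:=\|\sum_pM_p^2\|\to0$, and $\sum_p|A\beta_p|^2\to0$;*
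3. *$\mathbb P(s(G)\ge2c)\to1$ for some $c>0$.*

*Then, for every $\theta\in\mathbb R$,*
$$\mathbb E\Big|\mathbb E[e^{\theta R}\mid F_1,\dots,F_d]-e^{\theta^2\operatorname{Var}(R)/2}\Big|\to0 .$$

*Proof.* The field $u=A\xi+2\alpha$ satisfies $\delta(u)=R$. We modify it slightly so that it becomes orthogonal to every $\nabla F_p=2(M_p\xi+\beta_p)$.

**Step 1.** Let $r=G^Tu$. Its coordinates have mean $\operatorname{tr}(M_pA)+2\alpha^T\beta_p=0$, and variance at most $2\|M_pA\|_F^2+|2M_p\alpha+A\beta_p|^2$. Hence
$$\mathbb E|r|^2+\mathbb E\|AG\|_F^2\le C\Big(\lambda_n\|A\|_F^2+\lambda_n|\alpha|^2+\sum_p|A\beta_p|^2\Big)\to0. \tag{6.3}$$

**Step 2.** On $\{s(G)\ge c\}$, put $q=(G^TG)^{-1}r$ and $z=Gq$. Thus $z=\Pi u$, where $\Pi$ is the orthogonal projection on the range of $G$. We have $|q|+|z|\le C|r|$ and $|u-z|\le|u|$.

Let $\widetilde G$ have columns $M_p(u-z)$, so that $\|\widetilde G\|_F^2\le\lambda_n|u|^2$. Differentiating the identity $G^T(u-Gq)=0$ gives
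$$\partial z=(\mathrm{Id}-\Pi)\sum_pq_pM_p+G(G^TG)^{-1}\big(G^TA+\widetilde G^T\big).$$
Consequently
$$\|\partial z\|_F\le C\big(|r|+\|AG\|_F+\lambda_n^{1/2}|u|\big). \tag{6.4}$$

**Step 3.** Since $\|G(\xi)-G(\xi')\|_F^2\le\lambda_n|\xi-\xi'|^2$, the function $s(G)$ is $\lambda_n^{1/2}$-Lipschitz in $\xi$. Define
$$b=\min\{1,(s(G)/c-1)_+\},\qquad v=b\,(u-z),$$
with $v=0$ where $b=0$. The field $v$ is locally Lipschitz, and $G^Tv=0$ everywhere. Almost everywhere,
$$u-v=(1-b)u+bz,\qquad\partial(u-v)=(1-b)A+b\,\partial z-(u-z)\nabla b^T .$$
We have $|\nabla b|\le\lambda_n^{1/2}/c$, $\mathbb P(b<1)\to0$ and $\mathbb E|u|^4=O(1)$. Together with (6.2)–(6.4), this yields
$$\mathbb E|u-v|^2\to0,\qquad\mathbb E(R-\delta(v))^2\to0. \tag{6.5}$$

**Step 4.** Let $|t|\le|\theta|$. By (6.1), $e^{tR}$ is bounded in $L^4$ for large $n$. Let $\Psi$ be a smooth compactly supported function of $(F_1,\dots,F_d)$. Then $\nabla\Psi^Tv=0$, so (6.2) gives
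$$\mathbb E[\Psi e^{tR}\delta(v)]=t\,\mathbb E[\Psi e^{tR}\nabla R^Tv].$$
Both sides are integrals of $\Psi$ against finite signed measures on $\mathbb R^d$. The identity therefore extends to all bounded measurable $\Psi$.

The variable $\nabla R^Tu=2(A\xi+\alpha)^T(A\xi+2\alpha)$ has mean $\operatorname{Var}R$. Its variance is $8\|A^2\|_F^2+36|A\alpha|^2$, which tends to zero. Also $|\nabla R|$ is bounded in $L^4$. By (6.5) and Hölder's inequality, the function $\Phi(t)=\mathbb E[\Psi e^{tR}]$ satisfies
$$\Phi'(t)=t\operatorname{Var}(R)\Phi(t)+o(1),$$
uniformly in $|t|\le|\theta|$ and $|\Psi|\le1$. Hence $\Phi(\theta)-e^{\theta^2\operatorname{Var}(R)/2}\Phi(0)\to0$ uniformly in $|\Psi|\le1$, which is the claim. ∎

### 6.3 Estimates on one block

Throughout this subsection, $H/N\to\infty$ and $H=o(n)$.

Let $I$ be an interval of integers whose endpoints, divided by $n$, converge to those of the block. Let $I'$ be $I$ without its last point, and let $(e_j)$ be the canonical basis of $\ell^2(\mathbb Z)$. For a standard Gaussian vector $\xi=((\zeta_j)_{j\in I},(\eta_j)_{j\in I'})$, define
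$$L\xi=\sum_{j\in I}\sqrt{v_j}\,\zeta_je_j+aN\sum_{j\in I'}\eta_j(e_j-e_{j+1}),\qquad v_j=n\int_{(j-1)/n}^{j/n}\sigma_s^2ds,$$
and $\Sigma=LL^T$. We call this the *plain case*. In the *jittered case*, the first and last $v_j$ are replaced by positive numbers of size $O(N)$.

Let $(Dx)_j=x_{j+1}-x_j$, and let $f=\mathrm{Id}+nD^TD$. We identify $f$ with its Fourier symbol $f(\omega)=1+2n(1-\cos\omega)$. In this subsection and the next, hats denote Fourier series, and integrals in $\omega$ are with respect to $d\omega/2\pi$ on $[-\pi,\pi]$. Since $x_j^2\le|x||Dx|$ for $x\in\ell^2(\mathbb Z)$, in both cases
$$\Sigma\preceq Cf,\qquad\text{equivalently}\qquad L^Tf^{-1}L\preceq C\,\mathrm{Id}. \tag{6.6}$$

Let $m=\mu+y$, where $\mu=N\sum_s\Delta J_se_{\lceil ns\rceil}$ collects the jumps of the block. The vector $y$ is deterministic, is supported within $O(H)$ of the ends of the block, and satisfies
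$$\sup_\omega|\hat y(\omega)|^2/f(\omega)=o(n). \tag{6.7}$$

Let $\mathcal K$ be the space of even sequences supported in $[-H,H]$. For $k\in\mathcal K$, let $T_k$ be convolution by $k$. The centered version of $(m+L\xi)^TT_k(m+L\xi)$ is
$$F_k=[M_k,\beta_k],\qquad M_k=L^TT_kL,\quad\beta_k=L^TT_km .$$
Finally, set
$$\|k\|_*^2=n\int\hat k^2f^2=n\big(|k|^2+2n|Dk|^2+n^2|D^2k|^2\big),$$
$$\mathcal E_n(k)=2n\big(Q|k|^2+2Va^2n|Dk|^2+\ell a^4n^2|D^2k|^2\big).$$
These two quadratic forms are comparable, uniformly in $n$. Fix a $\|\cdot\|_*$-orthonormal basis $k_1,\dots,k_{H+1}$ of $\mathcal K$, and abbreviate $M_p=M_{k_p}$ and $\beta_p=\beta_{k_p}$.

**Lemma 6.2.** *The following hold uniformly in $k\in\mathcal K$.*

*(a) $\operatorname{Var}F_k=(1+o(1))\mathcal E_n(k)$. In particular, $\|M_k\|_F+|\beta_k|\le C\|k\|_*$.*

*(b) $\|\sum_pM_p^2\|\le CH/n$ and $\|M_k\|^2\le C(H/n)\|k\|_*^2$.*

*(c) In the plain case, every column of $M_k$ has squared norm at most $C\|k\|_*^2/n$.*

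*Proof.* With $h=j-l$, the entries of $M_k$ at $(\zeta_j,\zeta_l)$, $(\zeta_j,\eta_l)$ and $(\eta_j,\eta_l)$ are respectively
$$\sqrt{v_jv_l}\,k(h),\qquad aN\sqrt{v_j}\,\big(k(h)-k(h-1)\big),\qquad a^2n\big(2k(h)-k(h-1)-k(h+1)\big). \tag{6.8}$$
This gives (c).

For (a), we sum the squares of (6.8) along diagonals. The function $\sigma$ is bounded and almost everywhere continuous, so $n^{-1}\sum_jv_jv_{j-h}\to\int\sigma^4$ uniformly in $|h|\le H+1$. The other two types of diagonal sum converge in the same way. The only exception is the main diagonal in the jittered case. It contributes an extra $O(nk(0)^2)$, and
$$nk(0)^2\le n|k||Dk|\le\|k\|_*^2/N .$$
Therefore
$$\|M_k\|_F^2=n\Big(|k|^2\!\int\sigma^4+2a^2n|Dk|^2\!\int\sigma^2+\ell a^4n^2|D^2k|^2\Big)+o(\|k\|_*^2).$$

For large $n$, the sequences $T_ke_{\lceil ns\rceil}$ attached to different jumps have separated supports inside $I$. Since $k$ is even and $\sigma$ has one-sided limits,
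$$|L^TT_k\mu|^2=n\sum_s\Delta J_s^2\Big(\tfrac12(\sigma_s^2+\sigma_{s-}^2)|k|^2+a^2n|Dk|^2\Big)+o(\|k\|_*^2).$$
By (6.6) and (6.7), $|L^TT_ky|^2\le C\int f\hat k^2|\hat y|^2=o(\|k\|_*^2)$. Now (a) follows from $\operatorname{Var}F_k=2\|M_k\|_F^2+4|\beta_k|^2$.

For (b), the functions $N\hat k_pf$ are orthonormal trigonometric polynomials of degree at most $H+1$. Bessel's inequality gives $n\sum_p\hat k_p^2f^2\le2H+3$ at every $\omega$. By (6.6),
$$\sum_pM_p^2=\sum_pL^TT_{k_p}\Sigma T_{k_p}L\preceq C\frac Hn\,L^Tf^{-1}L\preceq C\frac Hn\,\mathrm{Id}.$$
The bound on $\|M_k\|$ follows by taking $k/\|k\|_*$ as the first basis vector. ∎

Call $\phi\in C^2[0,\infty)$ *admissible* if $\phi'(0)=0$ and $\|\phi\|_\circ:=\max_{r\le2}\sup_x(1+x)|\phi^{(r)}(x)|$ is finite. For such $\phi$, Taylor's formula and dominated convergence of Riemann sums give
$$\|\phi^n\|_*\le Cn^{3/4}\|\phi\|_\circ,\qquad n^{-3/2}\mathcal E_n(\phi^n)\to\mathcal E(\phi). \tag{6.9}$$
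Here the condition $\phi'(0)=0$ makes the second differences at lags $\pm1$ of size $O(1/n)$. The cutoff is negligible because $N/H\to0$.

**Lemma 6.3.** *We have $n^{-3/2}\min\{\mathcal E_n(k):k\in\mathcal K,\ k(0)=1\}\to\mathcal V$.*

*Proof.* The upper bound is (6.9) applied to $\phi^*$. For the lower bound, put $x^2=2na^2(1-\cos\omega)$, so that $\mathcal E_n(k)=2n\int\hat k^2(Q+2Vx^2+\ell x^4)$. Since $\int\hat k=1$, the Cauchy–Schwarz inequality gives
$$\frac{2n}{\mathcal E_n(k)}\le\int\frac1{Q+2Vx^2+\ell x^4}\sim\frac1{\pi aN}\int_0^\infty\frac{dx}{Q+2Vx^2+\ell x^4}=\frac2{N\mathcal V}.\qquad∎$$

**Lemma 6.4.** *In the plain case, if $H\log n/n\to0$, the matrix $G$ with columns $M_p\xi+\beta_p$ satisfies condition 3 of Lemma 6.1.*

*Proof.* Put $\lambda=H/n$. Choose $\nu\ge c/\lambda$ intervals $I_1,\dots,I_\nu\subset I$, each consisting of $H$ integers. We require their mutual distances to exceed $2H+2$. We also require their distances from the support of $m$ and from the ends of $I$ to exceed $H+2$.

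Let $G_t$ consist of the rows of $G$ indexed by $\zeta_j$ and $\eta_j$ with $j\in I_t$. By (6.8), the $G_t$ are linear functions of disjoint sets of coordinates of $\xi$. The matrices $\Xi_t=G_t^TG_t$ are therefore independent, and $G^TG\succeq\sum_t\Xi_t$.

For $j\in I_t$, the squared norms of the rows $\zeta_j$ and $\eta_j$ of $M_k$ add up to a quantity comparable to $\|k\|_*^2/n$. Also, $\mathbb EG_tG_t^T$ is a principal submatrix of $\sum_pM_p^2$. Hence
$$c\lambda\,\mathrm{Id}\preceq\mathbb E\,\Xi_t\preceq C\lambda\,\mathrm{Id},\qquad\|\mathbb EG_tG_t^T\|\le C\lambda .$$
Write $G_t=\sum_j\xi_jG_{t,j}$ with deterministic $G_{t,j}$. For a unit vector $q$, Wick's formula and the Cauchy–Schwarz inequality give
$$\mathbb E|\Xi_tq|^2\le|\mathbb E\,\Xi_tq|^2+2\sum_{j,l}|G_{t,j}^TG_{t,l}q|^2\le\|\mathbb E\,\Xi_t\|^2+2\|\mathbb EG_tG_t^T\|\,\|\mathbb E\,\Xi_t\|\le C\lambda^2 .$$
Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, there is a small fixed $\vartheta>0$ such that $\|\mathbb Ee^{-\vartheta\Xi_t/\lambda}\|\le e^{-c}$.

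Following Ahlswede and Winter (2002), we apply the Golden–Thompson inequality $\operatorname{tr}e^{A+A'}\le\operatorname{tr}(e^Ae^{A'})$ to one summand at a time. This gives
$$\mathbb E\operatorname{tr}\exp\Big(-\frac\vartheta\lambda\sum_t\Xi_t\Big)\le(H+1)e^{-c\nu}.$$
For a sufficiently small constant $c'>0$, Markov's inequality now yields
$$\mathbb P(s(G)^2\le c')\le(H+1)e^{\vartheta c'/\lambda-c\nu}\le(H+1)e^{-c''n/H}\to0.\qquad∎$$

### 6.4 Proof of Theorem 1

Increasing $H$ enlarges $\mathcal A_n$, so we may assume $H/N\to\infty$. We work under $\mathbb P_{n,0}$.

**Step 1: conditioning on the ends.** In each block, let $I$ be the set of indices at distance more than $2H$ from both $n\tau_{i-1}$ and $n\tau_i$. Let $\mathcal B_n$ be generated by the increments of $X$ whose index lies in none of the sets $I$, and by the $\epsilon_j$ whose index lies in none of the sets $I'$. For large $n$, the law of these variables does not depend on $\theta$. They determine all the individual returns included in $\mathcal A_n$. We prove the bound for the larger $\sigma$-field $\mathcal A_n\vee\mathcal B_n$.

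Multiply the return vector of a block by $N$, and delete the two noise terms at the outer ends of the block. These terms are more than $H$ indices away from $I$, so deleting them changes the autocovariances only by $\mathcal B_n$-measurable amounts. The resulting vector is $\mu+y+L\xi$ in the plain case, where $y$ is $\mathcal B_n$-measurable. The vectors $\xi$ of the different blocks are independent of each other and of $\mathcal B_n$.

We can write $\hat y=\hat y_1+aN(1-e^{\mathrm i\omega})\hat y_2$, where $y_1$ and $y_2$ each have $O(H)$ nonzero entries. These entries are independent centered Gaussians with bounded variances. A Gaussian tail bound on a grid of $Cn$ frequencies, combined with Bernstein's inequality for trigonometric polynomials, gives
$$\sup_\omega|\hat y|^2/f=O_{\mathbb P}(H\log n)=o_{\mathbb P}(n).$$
So (6.7) holds uniformly on $\mathcal B_n$-measurable events of probability tending to one. In Steps 2–4 we fix an arbitrary sequence of values of $y$ from these events. Given $\mathcal B_n$, observing the autocovariances of a block amounts to observing $(F_k)_{k\in\mathcal K}$.

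**Step 2: the full score.** Regard $\Sigma$ as a matrix indexed by $I$. Under $\mathbb P_{n,\theta}$ it becomes $\Sigma+\theta n^{-1/4}\Gamma$, where $\Gamma$ is diagonal with bounded entries $n\int_{(j-1)/n}^{j/n}g$. The score at $\theta=0$ is
$$S=[A_0,0],\qquad A_0=\tfrac12n^{-1/4}L^T\Sigma^{-1}\Gamma\Sigma^{-1}L .$$
Since $\|L^T\Sigma^{-1}\|^2=\|\Sigma^{-1}\|\le C$, we have $\|A_0\|\le Cn^{-1/4}$.

We claim that every column of $A_0$ has squared norm at most $C/n$. Write $\Sigma=\operatorname{diag}(v_j)+a^2n\mathcal L$, where $\mathcal L$ is the graph Laplacian of the path $I$. Let $\Sigma_0=\mathrm{Id}+a^2n\mathcal L$. The difference $\Sigma_0-\Sigma$ is bounded, so $\|\Sigma^{-1}\Sigma_0\|\le C$.

The eigenvalues of $\mathcal L$ are $\varpi_r=4\sin^2(\pi r/(2|I|))$ for $0\le r<|I|$. Its normalized cosine eigenvectors have squared entries at most $2/|I|$, and squared increments at most $2\varpi_r/|I|$. Every column $x$ of $L$ therefore satisfies
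$$|\Sigma^{-1}x|^2\le C|\Sigma_0^{-1}x|^2\le\frac Cn\sum_r\frac1{1+a^2n\varpi_r}\le\frac CN .$$
The claim follows, and in particular $\|A_0\|_F=O(1)$.

Let $\Lambda_\theta$ be the likelihood ratio of $\mathcal N(0,\Sigma+\theta n^{-1/4}\Gamma)$ to $\mathcal N(0,\Sigma)$. Expanding its logarithm in the eigenvalues of $A_0$ gives $\log\Lambda_\theta=\theta S-\theta^2\operatorname{Var}(S)/2+o_{\mathbb P}(1)$. By (6.1), the variables $\exp(\theta S-\theta^2\operatorname{Var}(S)/2)$ are uniformly integrable with means tending to 1. Since $\mathbb E\Lambda_\theta=1$, it follows that
$$\mathbb E\big|\Lambda_\theta-e^{\theta S-\theta^2\operatorname{Var}(S)/2}\big|\to0. \tag{6.10}$$

**Step 3: the linear projection.** By the choice of $g$,
$$\operatorname{Cov}(S,F_k)=2\operatorname{tr}(A_0M_k)=n^{-1/4}k(0)\operatorname{tr}\Gamma=n^{3/4}k(0)\mathcal V .$$
Let $F_{k^*}$ be the $L^2$ projection of $S$ on $\{F_k:k\in\mathcal K\}$. Lemmas 6.2 and 6.3 give
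$$\operatorname{Var}F_{k^*}=\sup_{k\ne0}\frac{\operatorname{Cov}(S,F_k)^2}{\operatorname{Var}F_k}\to\mathcal V .$$
Hence $\|k^*\|_*=O(1)$ and $\|M_{k^*}\|\to0$. By (6.1), $F_{k^*}$ converges in law to $\mathcal N(0,\mathcal V)$.

**Step 4: the residual.** We apply Lemma 6.1 to $R=S-F_{k^*}$, for which $A=A_0-M_{k^*}$ and $\alpha=-\beta_{k^*}$. Condition 1 follows from Steps 2 and 3, and condition 3 is Lemma 6.4. The first two parts of condition 2 follow from Lemma 6.2.

For the last part, note that all the $\beta_k$ are supported on one set of $O(H)$ coordinates. Lemma 6.2(a) gives $\sum_p\beta_p\beta_p^T\preceq C\,\mathrm{Id}$. By Step 2 and Lemma 6.2(c), every column of $A$ has squared norm at most $C/n$. Hence
$$\sum_p|A\beta_p|^2\le CH/n\to0 .$$
Lemma 6.1, together with (6.10) and $\operatorname{Var}S=\operatorname{Var}F_{k^*}+\operatorname{Var}R$, now gives
$$\mathbb E[\Lambda_\theta\mid F_k,\ k\in\mathcal K]=\exp\big(\theta F_{k^*}-\theta^2\mathcal V/2\big)+o_{\mathbb P}(1).$$

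**Step 5: conclusion.** The sequence of values of $y$ was arbitrary, so these limits hold uniformly on the events of Step 1. The blocks are independent given $\mathcal B_n$. The log-likelihood ratio of $\mathbb P_{n,\theta}$ to $\mathbb P_{n,0}$ on $\mathcal A_n\vee\mathcal B_n$ is therefore
$$\theta\Delta_n-\tfrac12\theta^2\mathcal I+o_{\mathbb P}(1),\qquad\Delta_n\overset{\mathcal L}{\to}\mathcal N(0,\mathcal I),\qquad\mathcal I=\sum_i\mathcal V_i .$$
Under such an expansion, the local asymptotic minimax risk for estimating $t\theta$ with loss $w$ is at least $\mathbb Ew(\mathcal N(0,t^2/\mathcal I))$. This is the Hájek–Le Cam theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5). Here
$$n^{1/4}\big(QV(\sigma_{n,\theta})-QV(\sigma)\big)=\theta\int_0^1 g=\theta\,\mathcal I,$$
so the limiting variance is $\mathcal I=AVAR^{(\gamma)}$. ∎

### 6.5 Proof of Theorem 2

For $h\le H$, the difference $\tilde\gamma_h-\gamma_{i,h}$ involves only returns within $H+N+2$ of the ends of the block. This gives measurability. The jittered returns of different blocks are independent, so it suffices to treat one block.

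The jittered return vector, multiplied by $N$, is $\mu+L\xi$ in the jittered case. Indeed, its first entry is $aN\eta_j$, with $j$ the first point of $I$, plus an independent centered Gaussian of variance $O(N)$. The last entry has the same structure. Lemma 6.2 holds unchanged along $\sigma_n\to\sigma$.

Since $\phi_0^n=\phi_1^n=\phi(0)$, the noise entries on the diagonal of (6.8) vanish. Distinct jumps are more than $H$ indices apart. Hence
$$\mathbb EK(\phi)=\phi(0)\big(V_n+O(1/N)\big),$$
where $V_n$ is the quadratic variation of the block under $\sigma_n$ and the remainder does not depend on $\phi$. For admissible $\phi$, Lemma 6.2, (6.9) and (6.1) give
$$n^{1/4}\big(K(\phi)-\mathbb EK(\phi)\big)=n^{-3/4}F_{\phi^n}\overset{\mathcal L}{\to}\mathcal N(0,\mathcal E(\phi)). \tag{6.11}$$
In particular $\hat V$ is consistent. So is $\hat a^2$, because $\tilde\gamma_0$ has mean $(2a^2\ell+o(1))n$ and variance $O(n)$.

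Let $U_p=n^{1/4}K(\psi(\cdot-2p))$ for $p\le P$. These variables are centered. Their weight sequences have separated supports, so they are orthogonal for $\mathcal E_n$. The values of $n^{-3/2}\mathcal E_n$ on these sequences tend to $\mathcal E(\psi)$ uniformly in $p$.

By Lemma 6.2 and (6.1), for any choice of indices $p_n\ne p_n'$, the pair $(U_{p_n},U_{p'_n})$ converges in law to two independent $\mathcal N(0,\mathcal E(\psi))$ variables. All moments are bounded, so $\max_{p\ne p'}|\operatorname{Cov}(U_p^2,U_{p'}^2)|\to0$. Since $P\to\infty$, the left side of (3.1) converges in probability to $\mathcal E(\psi)$. Thus $\hat Q$ is consistent.

Finally, let $\phi_{\mathbf c}$ solve (2.3) with coefficients $\mathbf c=(c_0,c_1)$. On a compact rectangle in $(0,\infty)^2$ this equation is uniformly exponentially stable, so $\|\phi_{\mathbf c}-\phi_{\mathbf c'}\|_\circ\le C|\mathbf c-\mathbf c'|$. By (6.9) and hypercontractivity,
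$$\mathbb E\big|n^{-3/4}(F_{\phi^n_{\mathbf c}}-F_{\phi^n_{\mathbf c'}})\big|^4\le C|\mathbf c-\mathbf c'|^4 .$$
Kolmogorov's criterion gives stochastic equicontinuity in $\mathbf c$. Therefore $n^{1/4}(K(\hat\phi)-K(\phi^*))\to0$ in probability. Applying (6.11) to $\phi^*$ completes the proof. ∎

### 6.6 Proofs of Propositions 3, 4 and 5

*Proposition 3.* For the shape $(1+x)e^{-x}$, the integrals of the squared function and of its first two squared derivatives are $5/4$, $1/4$ and $1/4$. With bandwidth $ba(\ell/Q)^{1/4}$, (2.1) equals
$$a\ell^{1/4}Q^{3/4}\big(5b+2\rho/b+b^{-3}\big),\qquad\text{while}\qquad\mathcal V=4a\ell^{1/4}Q^{3/4}\sqrt{2+2\rho}.$$
For $b=(3/5)^{1/4}$, the bracket is at most $5.868+2.273\rho$. This affine function lies below the concave function $1.038\cdot4\sqrt{2+2\rho}$ at $\rho=0$ and at $\rho=1$, hence on all of $[0,1]$. ∎

*Proposition 4.* Let $\bar\sigma_i$ be the mean of $\sigma$ on block $i$, let $\ell=1/B$, and put $\varsigma_i=\ell^{-1}\int(\sigma/\bar\sigma_i-1)^2$. By uniform continuity, uniformly in $i$,
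$$\int\sigma^r=\ell\bar\sigma_i^r\Big(1+\tbinom r2\varsigma_i+o(\varsigma_i)\Big),\qquad r=2,3,4 .$$
Substituting, both $\mathcal V_i$ and the $i$th term of $AVAR^{(QMLE)}_B$ equal $8a\ell\bar\sigma_i^3(1+4\varsigma_i+o(\varsigma_i))$. In both cases the total excess over $AVAR^{(Bound)}$ is therefore
$$(1+o(1))\,8a\sum_i\sigma_{\tau_{i-1}}\int_{\tau_{i-1}}^{\tau_i}(\sigma_s-\bar\sigma_i)^2ds .$$

By localization we may assume that $\sigma$ and its coefficients are bounded. The drift contributes $O_{\mathbb P}(B^{-3/2})$ to the sum. For the martingale part, Itô's isometry shows that the $i$th integral has the same conditional mean at time $\tau_{i-1}$ as
$$\ell\int_{\tau_{i-1}}^{\tau_i}\{Bs\}(1-\{Bs\})\,d\langle\sigma\rangle_s,$$
where braces denote the fractional part. Both variables have second moment $O(B^{-4})$. Their weighted differences are martingale differences, and they sum to $O_{\mathbb P}(B^{-3/2})$.

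The bounded periodic function $\{Bs\}(1-\{Bs\})$ converges weakly to $1/6$, and $\langle\sigma\rangle$ is absolutely continuous. This gives the limit $\frac{8a}6\int\sigma\,d\langle\sigma\rangle$. ∎

*Proposition 5.* On the block containing a jump time $s$, we have $V\to\Delta J_s^2$, $Q\to\Delta J_s^2(\sigma_s^2+\sigma_{s-}^2)$ and $\ell Q\to0$. This gives the jump term. On the other blocks, $\mathcal V_i/\ell_i$ is uniformly bounded. As a step function of time it converges almost everywhere to $8a\sigma_t^3$, and dominated convergence gives the integral. ∎

### 6.7 Proof of Theorem 6

We use the jittered case with $\ell=1$ and $m=0$. We may decrease $\lambda$ freely. For even sequences $k$ of arbitrary finite support, (6.8) and (6.6) still give
$$\|M_k\|_F\le C\|k\|_*,\qquad\|M_k\|\le C\sup_\omega|\hat k|f. \tag{6.12}$$

**Step 1: a control variate.** Let $\psi_1$ and $\psi_2$ be smooth functions with disjoint compact supports in an interval $(0,r)$. They will be chosen in Step 3. Put $P=\lfloor\lambda N/(2r)\rfloor$ and $h_p=p\lceil rN\rceil$ for $1\le p\le P$.

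For $i=1,2$, let $k_{p,i}(h)=\psi_i((|h|-h_p)/N)$. Define
$$U_{p,i}=n^{1/4}\sum_hk_{p,i}(h)\tilde\gamma_h=[C_{p,i},0],\qquad U=P^{-1/2}\sum_{p=1}^PU_{p,1}U_{p,2},$$
where $C_{p,i}=n^{-3/4}M_{k_{p,i}}$. For large $n$, only lags below $\lambda n$ occur.

By (6.8), the matrices $C_{p,i}$ have zero diagonals and pairwise disjoint supports. The $U_{p,i}$ are therefore centered and uncorrelated, so $\mathbb EU=0$ under every deterministic volatility.

By (6.12), $\|C_{p,i}\|_F\le C$ and $\|C_{p,i}\|\le Cn^{-1/4}$. A fourth joint cumulant of the $U_{p,i}$ is a fixed linear combination of traces of products of four such matrices, and so it is $O(1/N)$. Expanding fourth moments into cumulants gives
$$\mathbb EU^2\le C(1+P/N)\le C_U \tag{6.13}$$
for a constant $C_U$.

**Step 2: its covariance with a kernel.** Let $\phi$ be admissible and compactly supported, with $\phi(0)=1$, and extend it evenly to $\mathbb R$. Define $K(\phi)$ with $H=\lfloor n^{3/4}\rfloor$, so that the cutoff is inactive for large $n$. The formula for third cumulants gives
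$$\operatorname{Cov}\big(U,n^{1/4}K(\phi)\big)=8P^{-1/2}n^{-9/4}\sum_p\operatorname{tr}\big(T_{k_{p,1}}\Sigma T_{k_{p,2}}\Sigma T_{\phi^n}\Sigma\big). \tag{6.14}$$

Split each $\Sigma$ into $\operatorname{diag}(v_j)+a^2(ND)^T1_{I'}(ND)$, and move the operators $ND$ onto the adjacent kernels. The trace becomes a sum of eight triple sums over indices $(j_1,j_2,j_3)$. Each summand is a product of three weights, equal to $v_j$ or $a^2$, and of three scaled differences of the kernels, of order at most two. These differences are bounded, and they converge almost everywhere to the corresponding derivatives.

For $h_p/N$ larger than a constant, the supports force
$$j_3=j_1+O(N),\qquad j_2=j_1\pm h_p+O(N).$$
The terms with an index within $O(N)$ of an end contribute $O(N^3)$, including those carrying the two jittered weights. The whole trace is $O(n^2)$, uniformly in $p$.

Suppose that $h_p/n\to u>0$. By uniform continuity, we may replace $v_{j_1}$ and $v_{j_3}$ by $\sigma_t^2$, and $v_{j_2}$ by $\sigma^2_{t\pm u}$, where $t=j_1/n$. Put $f_t(x)=\sigma_t^2+a^2x^2$, and let hats now denote Fourier transforms on $\mathbb R$. Passing to the limit in the Riemann sums and applying Parseval's identity, we find that the trace divided by $n^2$ converges to
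$$\Upsilon_\phi(u)=\frac1{2\pi}\int_{\mathbb R}\operatorname{Re}\big(\hat\psi_1\overline{\hat\psi_2}\big)\,\hat\phi\,\Big(\int_0^{1-u}f_tf_{t+u}(f_t+f_{t+u})\,dt\Big)dx .$$
The two terms in the last bracket correspond to the two signs. By dominated convergence, (6.14) tends to
$$\mathcal C(\phi)=8\sqrt{\frac\lambda{2r}}\cdot\frac2\lambda\int_0^{\lambda/2}\Upsilon_\phi(u)\,du .$$
Because the $\hat\psi_i$ decrease rapidly, these formulas define continuous linear functionals of $\phi\in L^2$.

**Step 3: the covariance can be made nonzero.** By (2.3), the even extension of $\phi^*$ solves $a^4\phi''''-2Va^2\phi''+Q\phi=0$ away from the origin. It is $C^2$, and its third derivative jumps by $2c_0c_1$ at the origin. Hence
$$\hat\phi^*(x)=\frac{\mathcal V}{2\int_0^1f_t(x)^2dt}.$$
Put $z=V+a^2x^2$ and $s_j=\int_0^1(\sigma_t^2-V)^jdt$. Then
$$\frac{\int_0^1f_t^3dt}{\int_0^1f_t^2dt}=z+\varrho(x),\qquad\varrho(x)=\frac{2s_2z+s_3}{z^2+s_2}.$$
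Since $\sigma$ is nonconstant, $s_2>0$. Thus $\varrho$ is even, integrable and not identically zero. Its inverse Fourier transform $\check\varrho$ is continuous and even, so $\check\varrho(x_0)\neq0$ for some $x_0>0$.

The polynomial $z$ corresponds to a differential operator. It contributes nothing to $\Upsilon_{\phi^*}(0)$, because $\psi_1$ and $\psi_2$ have disjoint supports. Therefore
$$\Upsilon_{\phi^*}(0)=\mathcal V\iint\psi_1(x)\psi_2(x')\check\varrho(x-x')\,dx\,dx' .$$
Take for $\psi_1$ a sufficiently narrow nonnegative bump at 1, and set $\psi_2=\psi_1(\cdot-x_0)$ and $r=x_0+2$. Then $\Upsilon_{\phi^*}(0)\ne0$. By continuity in $u$, we have $\mathcal C(\phi^*)\ne0$ once $\lambda$ is small enough. We fix such a $\lambda$.

**Step 4: the estimator.** Let $\widehat V_n=K(\phi)-n^{-1/4}\mathcal C(\phi)U/C_U$. Its bias is $O(1/N)$. By Lemma 6.2, (6.9), (6.13) and Step 2,
$$\limsup_{n\to\infty}\sqrt n\,\mathbb E\big(\widehat V_n-QV(\sigma_n)\big)^2\le\mathcal E(\phi)-\mathcal C(\phi)^2/C_U .$$
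The constant $C_U$ does not depend on $\phi$. Take $\phi=\phi^*\chi(\cdot/b)$ and let $b\to\infty$. The right side tends to $\mathcal V-\mathcal C(\phi^*)^2/C_U<\mathcal V$, so a large fixed $b$ proves the theorem. ∎
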